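\documentclass[12pt, oneside, reqno]{amsart}

\usepackage{amsthm,amssymb,amsmath,amsfonts,a4wide}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{Theorem}{Theorem}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\mA}{\mathcal A}
\newcommand{\ii}{\mathrm i}
\let\eps=\varepsilon
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Pursuit time for uniformly normalizable systems]{On the worst-case pursuit time for uniformly normalizable stable systems in $\ell^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a linear pursuit game in $\ell^2$ in which the controls of the pursuer and the evader have $L^2$ norms at most $\rho$ and $\sigma<\rho$. The system consists of stable blocks of order at most $d$, which are reduced to Jordan form by matrices of condition number at most $C$. Let $K$ be the best constant in the bound $K\|x_0\|^2/(\rho-\sigma)^2$ for the pursuit time. For diagonalizable blocks we replace the known estimate $K\le C^2$ by $K\le 1+d\log(1+(C^2-1)/d)$ and construct matching examples: as $d\to\infty$, we have $K\sim d\log(1+C^2/d)$ if and only if $\log C=o(d)$. For blocks with Jordan cells of order at most $m$ we find $K$ up to absolute factors for all $d$, $m$ and $C$.
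\end{abstract}
\maketitle

\section{Introduction and statement of the problem}
Fix an integer $d\ge2$. Let $A_1,A_2,\dots$ be real square matrices of orders $2\le d_i\le d$ which are \emph{stable}, i.e., all their eigenvalues have negative real parts. Two players act on the system
\begin{equation}\label{eq:game}
\dot x_i=A_ix_i+u_i-v_i,\qquad x_i(0)=x_{i0}\in\RR^{d_i},\qquad i=1,2,\dots,
\end{equation}
where $x_0=(x_{10},x_{20},\dots)\in\ell^2$. The pursuer chooses $u$ with $L^2$ norm at most $\rho$ and wants to bring the state to the origin. The evader chooses $v$ with $L^2$ norm at most $\sigma<\rho$ and wants to delay this.

The game was studied by Ruziboev, Mamayusupov, Ibragimov and Khaitmetov \cite{RMIK}. They call the family $\{A_i\}$ \emph{uniformly normalizable} if each $A_i$ is reduced to Jordan form by a matrix $P_i$ with $\|P_i\|\cdot\|P_i^{-1}\|\le C$, and for such families they show that the pursuit ends in finite time. Their argument rests on the estimate
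\begin{equation}\label{eq:old}
\|W_{A_i}^{-1}(\tau)\|\le \frac{C^2}{\tau},\qquad\text{where}\quad W_A(\tau)=\int_0^\tau e^{-sA}e^{-sA^\ast}ds,
\end{equation}
see \cite[Section 4.2]{RMIK}. This estimate is valid for diagonalizable blocks, and it gives the guaranteed pursuit time $C^2\|x_0\|^2/(\rho-\sigma)^2$. We ask how far the factor $C^2$ can be lowered, that is, how the pursuit time really depends on the two constants $C$ and $d$ of the model.

Several related results are known. Optimal strategies for a finite dimensional linear game with integral constraints were constructed in \cite{IAK}. The decay of the minimal control energy as $\tau\to\infty$ was studied in \cite{PZ} for systems in Hilbert spaces and in \cite{BC} for matrices. These works concern one fixed system, and they do not give the best constant over a class of systems. Upper bounds in terms of the dimension, the size of the Jordan cells and the condition number of the Jordan basis appear in \cite{GLSZZ}, for a prediction problem. An estimate which does not involve $C$ follows from an inequality of K\'os \cite{Kos} for exponential sums: the factor $C^2$ in \eqref{eq:old} may be replaced by $4d^2$. A refinement due to Denisov, see \cite{Erd}, gives $\pi^2d^2/4$.

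We show that for diagonalizable blocks the correct factor is asymptotically
\[
d\log\Big(1+\frac{C^2}{d}\Big)
\]
when $d\to\infty$ and $\log C=o(d)$. For example, if $C=d$, then the estimates above are of order $d^2$, while the true value is $(1+o(1))\,d\log d$. The slow examples are rank two perturbations of a system of weakly damped oscillators with equally spaced frequencies. We also find the order of the factor when Jordan cells are allowed.

\section{Main results}
Norms of vectors are Euclidean, norms of matrices are operator norms, and $^\ast$ is the conjugate transpose.

\begin{definition}
Let $d\ge2$, $1\le m\le d$ and $C\ge1$. The class $\mA(d,m,C)$ consists of the real stable matrices $A$ of order between $2$ and $d$ for which there is a complex matrix $P$ such that $\|P\|\cdot\|P^{-1}\|\le C$ and $PAP^{-1}$ is a Jordan matrix with cells of order at most $m$. We put
\[
K(d,m,C)=\sup\big\{\tau\|W_A^{-1}(\tau)\|:\ A\in\mA(d,m,C),\ \tau>0\big\}.
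\]
\end{definition}

The case $m=1$ is that of diagonalizable blocks, and $m=d$ gives all the families of \cite{RMIK}. Throughout the paper
\[
L=\log\Big(1+\frac{C^2}{d}\Big),\qquad q=C^2-1.
\]

\begin{Theorem}\label{thm:diag}
For all $d\ge2$ and $C\ge1$,
\begin{equation}\label{eq:main}
\Big(1-3\Big(\frac{L+2}{d}\Big)^{1/4}\Big)\,dL\ \le\ K(d,1,C)\ \le\ 1+d\log\Big(1+\frac{C^2-1}{d}\Big)\ \le\ (d+1)L.
\end{equation}
If $d\to\infty$ and $C=C(d)\ge 1$, then $K(d,1,C)/(dL)\to1$ if and only if $\log C=o(d)$.
\end{Theorem}

The first upper bound in \eqref{eq:main} is strictly smaller than $C^2$ for every $d$ and every $C>1$. It also follows that, as $d\to\infty$, the estimate \eqref{eq:old} for diagonalizable blocks is asymptotically exact precisely when $C^2=o(d)$.

The next theorem covers all values of the parameters, at the price of constant factors.

\begin{Theorem}\label{thm:jordan}
There is an absolute constant $c>0$ such that for all $d\ge2$, $1\le m\le d$ and $C\ge1$,
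\[
c\,\Phi\le K(d,m,C)\le 7\,\Phi,\qquad\text{where}\quad \Phi=\min\big\{m^2C^2,\ d(m+L),\ d^2\big\}.
\]
Moreover, $K(d,m,1)=m^2$.
\end{Theorem}

The last statement shows that \eqref{eq:old} needs a correction in the presence of nontrivial Jordan cells. The null controllability obtained in \cite{RMIK} is not affected, because $K$ is finite.

We now return to the game. Let $B(\theta)$ be the set of measurable functions $w=(w_1,w_2,\dots)$ on $[0,\infty)$ with $\sum_i\int_0^\infty\|w_i(t)\|^2dt\le\theta^2$. System \eqref{eq:game} is solved block by block. If all $A_i\in\mA(d,m,C)$, then $\|e^{tA_i}\|\le Ce^t$ for $t\ge0$, so the solution is a continuous curve in $\ell^2$.

\begin{definition}
A \textbf{strategy} of the pursuer is a map $U:B(\sigma)\to B(\rho)$ such that, for every $t$, the equality $v=\tilde v$ a.e.\ on $[0,t]$ implies $U(v)=U(\tilde v)$ a.e.\ on $[0,t]$. A number $\tau$ is a \textbf{guaranteed pursuit time} if there is a strategy $U$ such that, for every $v\in B(\sigma)$, the solution of \eqref{eq:game} with $u=U(v)$ vanishes at some $t\le\tau$. The infimum $\vartheta(x_0)$ of these numbers is the \textbf{optimal pursuit time}.
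\end{definition}

The strategies $u=v+\omega$ of \cite{RMIK} are of this kind. For $\sigma=0$ we obtain the time optimal null control problem.

\begin{Theorem}\label{thm:game}
Let $\rho>\sigma\ge0$. If $A_i\in\mA(d,m,C)$ for all $i\in\NN$, then
\[
\vartheta(x_0)\le K(d,m,C)\,\frac{\|x_0\|^2}{(\rho-\sigma)^2}\qquad\text{for all }x_0\in\ell^2.
\]
If $K(d,m,C)$ is replaced by any smaller number, then this inequality fails for some such family and some $x_0$.
\end{Theorem}

The new results are Theorems \ref{thm:diag} and \ref{thm:jordan}. Theorem \ref{thm:game} transfers them to the game by arguments of a known type, cf.\ \cite{IAK,RMIK}.

\section{Upper estimates for the Gramians}\label{sec:upper}
Since $W_A(\tau)$ is real, symmetric and positive definite,
\begin{equation}\label{eq:ray}
\tau\|W_A^{-1}(\tau)\|=\max_{\varphi\ne0}\frac{\|\varphi\|^2}{\frac1\tau\int_0^\tau\|e^{-tA^\ast}\varphi\|^2dt},
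\end{equation}
and the maximum is the same over real and over complex vectors.

\subsection{Exponential sums and polynomials}
We use two published inequalities. The first is due to K\'os \cite{Kos}. The second is Tur\'an's inequality \cite[p.~297]{BEbook}. Both are quoted in this form in \cite{Erd}.

\begin{proposition}
Let $f(t)=\sum_{j=1}^nc_je^{\mu_jt}$, where $c_j,\mu_j$ are complex and $\operatorname{Re}\mu_j\ge0$. Then
\begin{gather}
|f(0)|^2\le4n^2\int_0^1|f(t)|^2dt,\label{eq:kos}\\
|f(0)|\le\Big(\frac{2e(\alpha+\beta)}{\beta}\Big)^n\max_{[\alpha,\alpha+\beta]}|f|\qquad\text{for all }\alpha,\beta>0.\label{eq:turan}
\end{gather}
\end{proposition}

Put $R_1=1$ and $R_m=1+m^2\,34^{m-1}$ for $m\ge2$. Since $m\le2^{m-1}$, we have
\begin{equation}\label{eq:Rm}
mR_m\le274^{m-1}\le e^{6(m-1)}\qquad\text{for all }m\ge1.
\end{equation}

\begin{lemma}\label{lem:poly}
Let $f(t)=p(t)e^{\mu t}$, where $p$ is a polynomial of degree less than $m$ and $\operatorname{Re}\mu\le0$. Then
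\[
|f(1)|^2\le m^2\int_0^1|f|^2dt,\qquad \int_s^{s+1}|f|^2dt\le R_m\int_0^1|f|^2dt\quad(0\le s\le1).
\]
\end{lemma}

\begin{proof}
Let $p_0,p_1,\dots$ be the Legendre polynomials orthonormal on $[0,1]$. They satisfy $p_k(0)^2=p_k(1)^2=2k+1$, and $p_k(t)^2\le(2k+1)(3+\sqrt8)^{2k}\le(2k+1)34^k$ on $[1,2]$. Expanding $p$ in this basis and using the Cauchy--Schwarz inequality, we get
\[
|p(1)|^2\le m^2\int_0^1|p|^2dt,\qquad \max_{[1,2]}|p|^2\le m^234^{m-1}\int_0^1|p|^2dt.
\]
The same inequalities hold for $f$, because $|e^{\mu t}|$ is nonincreasing. This proves the first assertion, and also the second one for $m\ge2$. For $m=1$ the function $|f|$ itself is nonincreasing.
\end{proof}

\subsection{Reduction to one scalar function}
Fix $A\in\mA(d,m,C)$ and $\tau>0$, and put $\kappa=\tau\|W_A^{-1}(\tau)\|$. Write $A=P^{-1}JP$ with $J$ in Jordan form, and scale $P$ so that $\|P^{-1}\|=1$. Then $PP^\ast=\id+Q$ with $0\le Q\le q\id$. Let $Y(t)=e^{\tau tJ^\ast}$. For any vector $y$, Lemma \ref{lem:poly} applies to each coordinate of $Y(t)y$.

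Write a maximizer in \eqref{eq:ray} as $\varphi=P^\ast Y(1)y$. Then $e^{-\tau(1-t)A^\ast}\varphi=P^\ast Y(t)y$, and hence
\begin{equation}\label{eq:kappa}
\kappa=\frac{\|Y(1)y\|^2+\|Q^{1/2}Y(1)y\|^2}{\int_0^1\big(\|Y(t)y\|^2+\|Q^{1/2}Y(t)y\|^2\big)dt}.
\end{equation}
By Lemma \ref{lem:poly}, $\kappa\le m^2C^2$. If $A$ is a diagonalizable stable matrix, real or complex, then \eqref{eq:kos} applies to each coordinate of $e^{-\tau tA^\ast}\varphi$, and the quotient in \eqref{eq:ray} is at most $4d^2$. By density this holds for every stable matrix of order at most $d$. Thus
\begin{equation}\label{eq:easy}
K(d,m,C)\le\min\{m^2C^2,\,4d^2\}.
\end{equation}

To improve on this we replace $Q$ by a matrix of rank at most one. Choose a unit vector $\zeta$ with $\zeta^\ast Q^{1/2}Y(1)y=\|Q^{1/2}Y(1)y\|$, and put
\[
\psi=Q^{1/2}\zeta,\qquad f(t)=\psi^\ast Y(t)y,\qquad D=\int_0^1\big(\|Y(t)y\|^2+|f(t)|^2\big)dt.
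\]
Then $\|\psi\|^2\le q$, and $|f(t)|\le\|Q^{1/2}Y(t)y\|$ with equality at $t=1$. So \eqref{eq:kappa} and Lemma \ref{lem:poly} give
\begin{equation}\label{eq:scalar}
\kappa\le\frac{\|Y(1)y\|^2+|f(1)|^2}{D}\le m^2+\frac{|f(1)|^2}{D}.
\end{equation}

\subsection{A determinant estimate}\label{sec:det}
We bound the last quotient by the logarithmic derivative of a determinant. Such determinants, and their estimate through the trace, are a standard tool in least squares estimation \cite{LW,APS}; see also \cite{Dun} for the related formula for mutual information. The idea of comparing a point value with an average over shifts was used for exponential sums in \cite{BE}.

Define
\[
G=\int_0^1Y(t)^\ast Y(t)\,dt,\qquad b(t)=\sqrt{R_m}\,G^{-1/2}Y(t)^\ast\psi,
\]
\[
\Gamma(s)=\int_0^sb(t)b(t)^\ast dt,\qquad F(s)=\log\det(\id+\Gamma(s)).
\]

\begin{lemma}\label{lem:det}
We have $\kappa\le m^2+F'(s)$ for every $s\in[0,1]$, and
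\[
F(1)\le d\log\big(1+mR_m\,q/d\big).
\]
\end{lemma}

\begin{proof}
Fix $s$ and let $z=R_m^{-1/2}G^{1/2}Y(1-s)y$. The group property of $Y$ gives $b(t)^\ast z=f(t+1-s)$. By Lemma \ref{lem:poly},
\[
z^\ast(\id+\Gamma(s))z=\frac1{R_m}\int_{1-s}^{2-s}\|Y(t)y\|^2dt+\int_{1-s}^1|f(t)|^2dt\le D.
\]
Jacobi's formula gives $F'(s)=b(s)^\ast(\id+\Gamma(s))^{-1}b(s)$. Therefore, by the Cauchy--Schwarz inequality,
\[
|f(1)|^2=|b(s)^\ast z|^2\le F'(s)\cdot z^\ast(\id+\Gamma(s))z\le F'(s)D.
\]
Together with \eqref{eq:scalar} this proves the first assertion.

Next, $\tr\Gamma(1)=R_m\,\psi^\ast\Sigma\psi$, where $\Sigma=\int_0^1Y(t)G^{-1}Y(t)^\ast dt$. The matrices $Y(t)$, $G$ and $\Sigma$ are block diagonal, with one block $Y_k(t)$, $G_k$, $\Sigma_k$ for each Jordan cell. Each $\Sigma_k$ is positive semidefinite, and
\[
\tr\Sigma_k=\tr\Big(G_k^{-1}\int_0^1Y_k(t)^\ast Y_k(t)\,dt\Big)=\tr(G_k^{-1}G_k)\le m.
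\]
Hence $\|\Sigma\|\le m$ and $\tr\Gamma(1)\le mR_mq$. The matrix $\Gamma(1)$ has at most $d$ eigenvalues, all nonnegative. We complete them by zeros to a list of length $d$ and use the concavity of $\log(1+x)$. This proves the second assertion.
\end{proof}

Since $F(0)=0$, integration over $s\in[0,1]$ gives $\kappa\le m^2+F(1)$. By \eqref{eq:Rm} we conclude that
\begin{equation}\label{eq:upper}
K(d,m,C)\le m^2+d\log\Big(1+e^{6(m-1)}\,\frac{C^2-1}{d}\Big).
\end{equation}

\section{Proof of theorem \ref{thm:diag}}
The second inequality in \eqref{eq:main} is \eqref{eq:upper} with $m=1$. For the third one we use $\log x\ge1-1/x$ twice:
\[
1+d\log\Big(1+\frac qd\Big)-dL=1-d\log\frac{d+C^2}{d+C^2-1}\le1-\frac d{d+C^2}\le L.
\]
We now construct the examples which give the first inequality.

\subsection{The matrices}
The reduction in Section \ref{sec:upper} suggests that the worst change of basis stretches a single direction.

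\begin{lemma}\label{lem:test}
Let $M$ be a real matrix of order between $2$ and $d$ with spectrum on the imaginary axis. Suppose that $M$ is unitarily similar to a Jordan matrix with cells of order at most $m$. Let $\eta$ be a real unit vector, and let $z(t)=e^{-tM^\ast}z(0)$ with real $z(0)\ne0$. Then for every $\tau>0$
\[
K(d,m,C)\ge\frac{\|z(0)\|^2+q\langle z(0),\eta\rangle^2}{\frac1\tau\int_0^\tau\big(\|z(t)\|^2+q\langle z(t),\eta\rangle^2\big)dt}.
\]
\end{lemma}

\begin{proof}
For $\eps>0$ put
\[
P=\id+(C-1)\eta\eta^\ast,\qquad A=P^{-1}MP-\eps\id.
\]
The matrix $P$ is symmetric with eigenvalues $1$ and $C$. A unitary factor does not change the condition number, so $A\in\mA(d,m,C)$. We have $e^{-tA^\ast}Pz(0)=e^{\eps t}Pz(t)$ and $\|Pz\|^2=\|z\|^2+q\langle z,\eta\rangle^2$. It remains to take $\varphi=Pz(0)$ in \eqref{eq:ray} and to let $\eps\to0$.
\end{proof}

Let $V_n$ be the $n$-dimensional real space of all real valued functions of the form
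\[
g(t)=\sum_{j=1}^nc_je^{\ii\pi(2j-n-1)t},\qquad\text{and put}\quad N(g)=\sum_{j=1}^n|c_j|.
\]
These $n$ exponentials are orthonormal on $[0,1]$, so
\begin{equation}\label{eq:pars}
N(g)^2\le n\int_0^1g^2dt.
\end{equation}
If $h\in V_n$ and $\chi\in V_{p+1}$, then $h\chi\in V_{n+p}$ and $N(h\chi)\le N(h)N(\chi)$.

Let $S_n$ be the real skew-symmetric block diagonal matrix of order $n$ which has one block $\left(\begin{smallmatrix}0&-\nu\\ \nu&0\end{smallmatrix}\right)$ for each positive $\nu$ among the numbers $\pi(2j-n-1)$, $1\le j\le n$, and a zero block of order one if $n$ is odd. Every $g\in V_n$ with $N(g)=1$ can be written as
\begin{equation}\label{eq:real}
g(t)=\langle e^{tS_n}\xi,\eta\rangle\qquad\text{with unit vectors }\xi,\eta\in\RR^n.
\end{equation}
Indeed, $g(t)=\sum_{\nu\ge0}\alpha_\nu\cos(\nu t+\phi_\nu)$, where $\alpha_\nu\ge0$, $\sum\alpha_\nu=1$, and $\phi_0\in\{0,\pi\}$ if $n$ is odd. In the block with frequency $\nu$ we take $\xi_\nu=\sqrt{\alpha_\nu}(\cos\phi_\nu,\sin\phi_\nu)$ and $\eta_\nu=\sqrt{\alpha_\nu}(1,0)$, dropping the second coordinate if $\nu=0$.

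Apply Lemma \ref{lem:test} with $M=S_d$ and $z(0)=\xi$. Then $z(t)=e^{tS_d}\xi$ is a unit vector. Since $1+qg(0)^2\ge C^2g(0)^2$ and $q\le C^2$, we obtain
\begin{equation}\label{eq:test}
K(d,1,C)\ge\frac{g(0)^2}{C^{-2}N(g)^2+\frac1\tau\int_0^\tau g^2dt}.
\end{equation}
By homogeneity, \eqref{eq:test} holds for all nonzero $g\in V_d$ and all $\tau>0$.

\subsection{Two trigonometric polynomials}
We shall take $g=h\chi$. The factor $h$ uses most of the frequencies and has a high peak at the origin. The next lemma is a special case of a known identity for M\"untz--Legendre polynomials \cite{BEZ}, used with exponential weights in \cite{Erd}. We include a short proof. The same factor $\lambda/(e^\lambda-1)$ appears in the asymptotics of the Christoffel--Darboux kernel at a point where the weight jumps from $1$ to $e^\lambda$, see \cite{FMS}.

\begin{lemma}\label{lem:peak}
For every $n\ge1$ and $\lambda>0$ there is $h\in V_n$ such that
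\[
\int_0^1h(t)^2e^{\lambda(1-t)}dt=1,\qquad h(0)^2=\frac{n\lambda}{e^\lambda-1}.
\]
\end{lemma}

\begin{proof}
Let $h_1,\dots,h_n$ be a basis of $V_n$ which is orthonormal on $[0,1]$ with the weight $e^{\lambda(1-t)}$. We have $h_k(1)^2=h_k(0)^2$. Integrating the derivative of $h_k^2e^{\lambda(1-t)}$, we find
\[
(e^\lambda-1)h_k(0)^2=\lambda-2\int_0^1h_k'h_k\,e^{\lambda(1-t)}dt.
\]
The sum of the last integrals over $k$ is the trace of the operator $d/dt$ on $V_n$, which equals $\sum_j\ii\pi(2j-n-1)=0$. Hence $a:=\sum_kh_k(0)^2=n\lambda/(e^\lambda-1)$. The function $h=a^{-1/2}\sum_kh_k(0)h_k$ has the required properties.
\end{proof}

The weight in Lemma \ref{lem:peak} decreases exponentially, whereas the weight in \eqref{eq:test} is constant on $[0,\tau]$. The factor $\chi$ compensates for this difference with few frequencies and with small $N(\chi)$.

\begin{lemma}\label{lem:cut}
Let $0<\delta\le1/2$ and $\Lambda>2$, and let $p\ge\Lambda/\delta^3$ be an integer. Put
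\[
\chi(t)=(\cos\pi t-\beta\sin\pi t)^p,\qquad \beta=\Lambda/p.
\]
Then $\chi\in V_{p+1}$, $\chi(0)=1$, $N(\chi)^2\le e^{\delta^3\Lambda}$, and
\begin{equation}\label{eq:cut}
1+(e^\lambda-1)\chi(t)^2\le e^{\lambda(1-t)}\qquad\text{for }0<\lambda\le\Lambda-2,\quad 0\le t\le1-\delta.
\end{equation}
\end{lemma}

\begin{proof}
Note that $\beta\le\delta^3\le1/8$. The function $\cos\pi t-\beta\sin\pi t$ lies in $V_2$, and its two coefficients have modulus $\frac12\sqrt{1+\beta^2}$. So $\chi\in V_{p+1}$ and $N(\chi)^2\le(1+\beta^2)^p\le e^{\beta\Lambda}\le e^{\delta^3\Lambda}$.

The identity $(\cos\pi t-\beta\sin\pi t)^2=1-(1-\beta^2)\sin^2\pi t-\beta\sin2\pi t$ implies
\[
\chi(t)^2\le e^{-\Psi(t)},\qquad \Psi(t)=\tfrac34p\sin^2\pi t+\Lambda\sin2\pi t.
\]
By the concavity of $1-e^{-x}$,
\[
\frac{e^{\lambda(1-t)}-1}{e^\lambda-1}=e^{-\lambda t}\,\frac{1-e^{-\lambda(1-t)}}{1-e^{-\lambda}}\ge(1-t)e^{-\lambda t}.
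\]
Thus it suffices to check that $\Psi(t)\ge\lambda t-\log(1-t)$ on $[0,1-\delta]$.

For $t\le1/2$ the right side is at most $(\lambda+2)t\le\Lambda t$. On $[0,1/4]$ we have $\Psi(t)\ge\Lambda\sin2\pi t\ge4\Lambda t$, and on $[1/4,1/2]$ we have $\Psi(t)\ge3p/8\ge3\Lambda$. On $[1/2,1-\delta]$ we have $\sin\pi t\ge2\delta$, and therefore
\[
\Psi(t)\ge3p\delta^2-\Lambda\ge\frac{3\Lambda}\delta-\Lambda\ge\Lambda+\frac1\delta\ge\lambda t-\log(1-t).\qedhere
\]
\end{proof}

\subsection{The lower bound}
Put $\Lambda=L+2$ and $\delta=(\Lambda/d)^{1/4}$. We have to show that $K(d,1,C)\ge(1-3\delta)dL$, so we may assume $\delta<1/3$. Let
\[
p=\lceil\delta d\rceil,\quad n=d-p,\quad\tau=1-\delta,\quad X=e^{\delta^3\Lambda},\quad\lambda=\log\Big(1+\frac{C^2}{dX}\Big).
\]
Since $\delta d=\Lambda/\delta^3\ge2$, we have $p\ge\Lambda/\delta^3$ and $n\ge(1-\frac32\delta)d>0$. Also $0<\lambda\le L=\Lambda-2$. Take $h$ and $\chi$ from Lemmas \ref{lem:peak} and \ref{lem:cut}, and let $g=h\chi\in V_d$. By \eqref{eq:pars},
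\[
C^{-2}N(g)^2\le\frac{dX}{C^2}\int_0^1h^2dt=\frac1{e^\lambda-1}\int_0^1h^2dt.
\]
We use \eqref{eq:cut} on $[0,\tau]$ and the inequality $1\le e^{\lambda(1-t)}$ on $[\tau,1]$. The denominator in \eqref{eq:test} is then at most
\[
\frac1{\tau(e^\lambda-1)}\int_0^1h^2\big(1+(e^\lambda-1)\chi^2\,1_{[0,\tau]}\big)dt
\le\frac1{\tau(e^\lambda-1)}\int_0^1h^2e^{\lambda(1-t)}dt=\frac1{\tau(e^\lambda-1)}.
\]
The numerator is $h(0)^2=n\lambda/(e^\lambda-1)$. Hence $K(d,1,C)\ge\tau n\lambda$.

It remains to compare $\lambda$ with $L$. If $L\le1$, then $\log X\le3\delta^3$, and by concavity $\lambda\ge L/X\ge(1-3\delta^3)L$. If $L\ge1$, then $\log X\le3\delta^3L$, and $\lambda\ge L-\log X\ge(1-3\delta^3)L$. In both cases
\[
K(d,1,C)\ge(1-\delta)\big(1-\tfrac32\delta\big)(1-3\delta^3)\,dL\ge(1-3\delta)\,dL.
\]
This proves \eqref{eq:main}.

\subsection{The range of the asymptotic formula}
Since $2\log C-\log d\le L\le2\log C+\log2$, the conditions $\log C=o(d)$ and $L=o(d)$ are equivalent. If they hold, then \eqref{eq:main} gives $K(d,1,C)/(dL)\to1$. For the converse it suffices to show that for every $\gamma>0$ there is an integer $r\ge2$ such that
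\begin{equation}\label{eq:gap}
K(d,1,C)\le\Big(1-\frac1{4r}\Big)dL\qquad\text{whenever }d\ge r\text{ and }L\ge\gamma d.
\end{equation}

First let $\phi$ be a sum of at most $n$ exponentials whose exponents have nonpositive real parts, and let $0<s<1$. We apply \eqref{eq:kos} and \eqref{eq:turan} with time reversed. The first inequality gives $|\phi(t)|^2\le(8n^2/s)\int_0^s|\phi|^2$ for $s/2\le t\le s$. The second gives $|\phi(t)|\le(4e/s)^n\max_{[s/2,s]}|\phi|$ for $s<t\le1$. Since $1+8n^2/s\le(4e/s)^n$, it follows that
\begin{equation}\label{eq:doubling}
\int_0^1|\phi|^2dt\le(4e/s)^{3n}\int_0^s|\phi|^2dt.
\end{equation}

Now let $A\in\mA(d,1,C)$, $\tau>0$ and $2\le r\le d$, and use the notation of Section \ref{sec:det}. For a set $I$ of indices let $\Gamma_I(s)$ be the corresponding principal submatrix of $\Gamma(s)$, and put $F_I(s)=\log\det(\id+\Gamma_I(s))$. Interlacing of eigenvalues gives $F(s)\ge F_I(s)$. Split the indices into at most $r$ sets, each of size at most $n=\lceil d/r\rceil\le2d/r$. By Fischer's inequality, the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. So one of these sets satisfies $F_I(1)\ge F(1)/r$.

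As $m=1$, the matrices $Y(t)$ and $G$ are diagonal. For a vector $z$ supported on $I$, the function $\phi(t)=b(t)^\ast z$ is therefore a sum of at most $n$ decaying exponentials, and $z^\ast\Gamma(s)z=\int_0^s|\phi|^2dt$. Take $s=1/(2r)$. Then \eqref{eq:doubling} gives $\id+\Gamma_I(1)\le(8er)^{3n}(\id+\Gamma_I(s))$, and hence
\[
F(s)\ge F_I(1)-3n^2\log(8er)\ge2sF(1)-\frac{12d^2}{r^2}\log(8er).
\]
We integrate the first assertion of Lemma \ref{lem:det} over $[s,1]$. Using $F(1)\le dL$, $1-2s\le(1-s)^2$ and $1-s\ge3/4$, we obtain
\[
\kappa\le1+\frac{F(1)-F(s)}{1-s}\le1+(1-s)\,dL+\frac{16d^2}{r^2}\log(8er).
\]
If $L\ge\gamma d$, then, because $d\ge r$,
\[
\frac{K(d,1,C)}{dL}\le1-\frac1{2r}+\frac{17\log(8er)}{\gamma r^2}.
\]
This gives \eqref{eq:gap} when $r$ is large enough in terms of $\gamma$. Theorem \ref{thm:diag} is proved.

\section{Proof of theorem \ref{thm:jordan}}
By \eqref{eq:upper}, $K(d,m,C)\le m^2+6(m-1)d+dL\le7d(m+L)$. Together with \eqref{eq:easy} this gives $K(d,m,C)\le7\Phi$. For the lower bound we need two kinds of examples.

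\subsection{Diagonalizable blocks}
We claim that
\begin{equation}\label{eq:low1}
K(d,m,C)\ge K(d,1,C)\ge c_1\min\{dL,\,d^2\}
\end{equation}
with an absolute constant $c_1>0$. Put $d_0=4\cdot6^4$. Lemma \ref{lem:test} with $M=0$ gives $K(d,1,C)\ge1$, which settles the case $d<d_0$.

Let $d\ge d_0$. If $L\le2d/d_0$, then $(L+2)/d\le6^{-4}$, and \eqref{eq:main} gives $K(d,1,C)\ge dL/2$. If $L>2d/d_0$, we choose $C'\in[1,C]$ with $\log(1+C'^2/d)=2d/d_0$. This is possible because $2d/d_0\ge2>\log(1+1/d)$. Then $K(d,1,C)\ge K(d,1,C')\ge d^2/d_0$, and \eqref{eq:low1} follows.

\subsection{Blocks with Jordan cells}
Let $n=\lfloor d/m\rfloor\ge d/(2m)$, and let $g\in V_n$ be the function whose coefficients are all equal to $1/n$. Then $g(0)=N(g)=1$. Choose $\xi$ and $\eta$ as in \eqref{eq:real}. Let $Z$ be the nilpotent Jordan cell of order $m$, with ones above the diagonal, and put
\[
M=S_n\otimes\id+\id\otimes Z.
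\]
Since $S_n$ is unitarily diagonalizable, $M$ satisfies the assumptions of Lemma \ref{lem:test}.

Let $\omega=\frac1m\sum_{k<m}p_k(0)p_k$, where $p_k$ are the Legendre polynomials orthonormal on $[0,1]$. Then $\omega(0)=m$ and $\int_0^1\omega^2dt=1$. For $\tau>0$ define $y(t)\in\RR^m$ by
\[
y_{m-k}(t)=(-\tau)^{-k}\omega^{(k)}(t/\tau),\qquad k=0,\dots,m-1.
\]
Then $\dot y=-Z^\ast y$, so $z(t)=e^{tS_n}\xi\otimes y(t)$ satisfies $\dot z=-M^\ast z$. Let $e_m$ be the last coordinate vector of $\RR^m$. As $\tau\to\infty$, uniformly on $[0,\tau]$,
\[
\|z(t)\|^2=\omega(t/\tau)^2+O(\tau^{-2}),\qquad\langle z(t),\eta\otimes e_m\rangle=g(t)\,\omega(t/\tau).
\]
The constant term of the trigonometric polynomial $g^2$ is $1/n$. By the Riemann--Lebesgue lemma, $\int_0^1g(\tau s)^2\omega(s)^2ds\to1/n$. We apply Lemma \ref{lem:test} with the unit vector $\eta\otimes e_m$ and let $\tau\to\infty$:
\begin{equation}\label{eq:low2}
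K(d,m,C)\ge\frac{m^2C^2}{1+q/n}\ge\frac{m^2}2\min\{C^2,n\}\ge\frac14\min\{m^2C^2,\,dm\}.
\end{equation}
For $C=1$, the first inequality in \eqref{eq:low2} and \eqref{eq:easy} give $K(d,m,1)=m^2$.

If $L\le m$, then $\Phi\le2\min\{m^2C^2,dm\}$, and we use \eqref{eq:low2}. If $L>m$, then $\Phi\le2\min\{dL,d^2\}$, and we use \eqref{eq:low1}. Theorem \ref{thm:jordan} is proved.

\section{Differential game problem: Proof of theorem \ref{thm:game}}
Write $K=K(d,m,C)$. Let $x_0\ne0$ and $\tau=K\|x_0\|^2/(\rho-\sigma)^2$. As in \cite{RMIK}, the pursuer plays $u=v+w$, where
\[
w_i(t)=-e^{-tA_i^\ast}W_{A_i}^{-1}(\tau)x_{i0}\quad\text{for }t\le\tau,\qquad w_i(t)=0\quad\text{for }t>\tau.
\]
Then $x_i(\tau)=0$ for every $i$, and
\[
\sum_i\int_0^\tau\|w_i\|^2dt=\sum_i\langle W_{A_i}^{-1}(\tau)x_{i0},x_{i0}\rangle\le\frac{K\|x_0\|^2}\tau=(\rho-\sigma)^2.
\]
So $u\in B(\rho)$ for every $v\in B(\sigma)$, and $\vartheta(x_0)\le\tau$.

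Now let $0<K'<K$. Choose $A\in\mA(d,m,C)$ and $\tau>0$ with $\tau\|W_A^{-1}(\tau)\|>K''$, where $K'<K''<K$. Let $A_i=A$ for all $i$, and let $x_0=(x_{10},0,0,\dots)$. Here $x_{10}$ is an eigenvector for the largest eigenvalue of $W_A^{-1}(\tau)$, with $\|x_{10}\|^2=\tau(\rho-\sigma)^2/K''$. Then
\[
E:=\langle W_A^{-1}(\tau)x_{10},x_{10}\rangle^{1/2}>\rho-\sigma.
\]
The function $\varphi(t)=e^{-tA^\ast}W_A^{-1}(\tau)x_{10}$ satisfies $\int_0^\tau\|\varphi\|^2dt=E^2$, and along any trajectory
\begin{equation}\label{eq:pairing}
\langle x_1(t),\varphi(t)\rangle=E^2+\int_0^t\langle u_1-v_1,\varphi\rangle ds.
\end{equation}

Fix a strategy $U$ and $\eps>0$. The evader will repeat a fixed fraction of the pursuer's control with delay $\eps$. Extend all controls by zero to $t<0$, and define $v^0=0$ and $v^{k+1}(t)=\frac\sigma\rho U(v^k)(t-\eps)$. These functions lie in $B(\sigma)$, and by induction $v^{k+1}=v^k$ a.e.\ on $[0,(k+1)\eps]$. For large $k$, the controls $v=v^k$ and $u=U(v)$ therefore satisfy $v(t)=\frac\sigma\rho u(t-\eps)$ a.e.\ on $[0,\tau]$.

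Since $\varphi$ is smooth and $u\in B(\rho)$, a change of variable and the Cauchy--Schwarz inequality give
\[
\int_0^t\langle v_1,\varphi\rangle ds=\frac\sigma\rho\int_0^t\langle u_1,\varphi\rangle ds+O(\sqrt\eps)\qquad\text{as }\eps\to0,
\]
uniformly in $u$ and in $t\in[0,\tau]$. Also $|\int_0^t\langle u_1,\varphi\rangle ds|\le\rho E$. By \eqref{eq:pairing},
\[
\langle x_1(t),\varphi(t)\rangle\ge E^2-(\rho-\sigma)E-O(\sqrt\eps)>0\qquad\text{for }0\le t\le\tau
\]
if $\eps$ is small. Thus no strategy guarantees capture by the time $\tau$, and
\[
\vartheta(x_0)\ge\tau=K''\frac{\|x_0\|^2}{(\rho-\sigma)^2}>K'\frac{\|x_0\|^2}{(\rho-\sigma)^2}.
\]
Theorem \ref{thm:game} is proved.

\section{Conclusion}
For stable uniformly normalizable families and $\rho>\sigma$, we found the best constant in the estimate of the pursuit time up to absolute factors. For diagonalizable blocks there are three regimes. The constant is of order $C^2$ while $C^2\le d$, then it grows only logarithmically in $C$, and it reaches the order $d^2$ only when $C$ is exponentially large in $d$. In the first two regimes, that is, for $\log C=o(d)$, it is asymptotically equal to $d\log(1+C^2/d)$ as $d\to\infty$. By \eqref{eq:main} and \eqref{eq:upper}, the same formula holds with Jordan cells provided that $m=o(L)$ and $L=o(d)$.

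We did not determine the leading coefficient when $\log C$ is proportional to $d$. For diagonalizable blocks, \eqref{eq:gap} shows that the formula above overestimates the constant there by a fixed factor. We also did not determine the leading coefficient for $m\ge2$ when $m$ and $L$ are comparable.

\end{document}
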